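# Output Links and the Interaction Spectrum: Subexponential Rank for Thresholded Dual-Encoder Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual encoders usually pass their inner product through a threshold or a sigmoid. This output link destroys low rank, so a spectral theory of the bare inner product does not apply to the deployed model. The general bound on the number of interaction modes that a link can create from $d$ embedding dimensions has been $\exp(O(d))$, obtained by covering the class of halfspaces. We prove that $\exp(O(d^{0.98}))$ modes suffice at every fixed accuracy. The bound holds for every monotone link, every product measure, and arbitrary real encoders, with no assumption on norm, margin, or precision. The proof routes each input, at a cost of $O(d^{0.98})$ bits, to a region on which the head has margin $\Omega(1/\sqrt d)$. The construction is algorithmic. It gives a distribution-free agnostic learner for halfspaces in $\mathbb R^d$ with error $\mathrm{OPT}+\varepsilon$ and running time $\exp(O_\varepsilon(d^{0.98}))$, to our knowledge the first with running time $2^{o(d)}$.

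## 1 Introduction

Link predictors apply a sigmoid to an inner product of embeddings, retrieval systems compare it with a cutoff, and linear probes take its sign. In each case the prediction is a nonlinear function of a low-rank score.

Zhao and Li (2026) analyze dual encoders through the *interaction spectrum*, the singular values of the target under a product measure. They propose abandoning the architecture when this spectrum is flat. Their argument rests on the Eckart–Young theorem and covers only the bare score. The distinction matters: their own construction for the equality function is a threshold applied to a low-rank score. We study the linked head

$$\boxed{S(u,v)=\psi\big(\langle f(u),g(v)\rangle\big),\qquad f(u),g(v)\in\mathbb R^d,}\tag{1}$$

where $\psi:\mathbb R\to[-1,1]$ is monotone, and ask how flat the spectrum of $S$ can be.

A covering argument bounds the effective rank by $\exp(O(d))$. It uses only VC dimension, and among classes of VC dimension $d$ it is tight, as parities show. Polynomial approximation does better when the scores have a margin. Arbitrary scores, however, can be spread over unboundedly many scales. We obtain a subexponential bound in this unrestricted setting.

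- **Approximation:** Every head (1) is within $\varepsilon$ of interaction rank $\exp(O_\varepsilon(d^{0.98}))$. One feature space serves all second encoders and all links. (Section 2)
- **Routing:** After $\tilde O(d^{44/45})$ bits of interaction, a thresholded head agrees on most inputs with a normalized head of margin $\Omega(1/\sqrt d)$. (Section 3)
- **Learning:** Halfspaces, and Boolean functions of any fixed number of them, are agnostically learnable under every distribution in time $\exp(O(d^{0.98}))$. (Section 4)
- **Usability:** Every $N\times N$ sign matrix with a flat spectrum needs dimension $\Omega((\log N)^{1.02})$ to be predicted with constant advantage. (Section 4)

We do not determine the optimal exponent, and the constants depend on the accuracy.

## 2 The Linked Class: Spectrum and Approximation

**Definition 1 (Link and spectrum).** A *link* is a monotone function $\psi:\mathbb R\to[-1,1]$, possibly discontinuous. The interaction spectrum $\sigma_1(S)\ge\sigma_2(S)\ge\cdots$ of $S\in L^2(\mu_U\otimes\mu_V)$ is the sequence of singular values of the integral operator with kernel $S$.

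**Theorem 1 (Links create subexponentially many modes).** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $\mu_U$ be a probability measure, let $f:\mathcal U\to\mathbb R^d$ be measurable, and put $K=\exp(C_\varepsilon d^{0.98})$. There is a subspace $\mathcal F\subset L^2(\mu_U)$ of dimension at most $K$ such that

$$\operatorname{dist}\big(\psi(\langle f(\cdot),y\rangle),\mathcal F\big)^2\le\varepsilon\qquad\text{for all }y\in\mathbb R^d\text{ and all links }\psi .$$

Consequently every head (1) satisfies $\sum_{k>K}\sigma_k(S)^2\le\varepsilon$ under every product measure.

*Proof idea.* A link is an average of thresholds. Section 3 produces a short list of regions such that each threshold has margin $\Omega(1/\sqrt d)$ on the regions of some partition drawn from the list. The features are the indicators of these regions multiplied by monomials of degree $O(\sqrt d)$. The proof is in Appendix B.

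No polynomial bound is possible. The $2^n\times2^n$ Walsh–Hadamard matrix agrees on 99% of its entries with the sign of a matrix of rank $2^{O(\sqrt{n\log n})}$ (Wunderlich, 2026, Proposition 2.3, refining Alman and Williams, 2017). For $\varepsilon<1/4$, the best possible $K$ is therefore at least $\exp(\Omega(\log^2d/\log\log d))$.

## 3 Routing as Repeated Gauge-Fixing

The sign of $\langle x,y\rangle$ is invariant under the linear gauge $(x,y)\mapsto(Mx,M^{-\top}y)$ and under positive rescaling of each $x$. We repeatedly fix this gauge, settle part of the input distribution, and fix it again on the rest.

**Setup and notation.** From now on $\varepsilon\in(0,1/10)$ is fixed and $d$ is large. Implied constants may depend on $\varepsilon$, and $\tilde O$ hides powers of $\log d$. *Negligible* means $O(d^{-5})$. We set

$$R=d^{1/45},\qquad r=R^4,\qquad T=R^{-5},\qquad t=R^{-18}.\tag{2}$$

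**Definition 2 (Routing protocol).** Alice holds $x$, drawn from a public finitely supported law. Bob holds a fixed vector $y$. They share randomness and exchange messages of two kinds.

- A symbol from an alphabet of size $M\ge2$ costs $\log M$.
- Alice may send a *sketch at time $s$*, namely $h=sx+\sqrt s\,G$ with $G$ standard Gaussian. Here $x$ may first be transformed by a public map. If $|x|^2\le D$ on the support, the sketch costs $sD+\log d$.

The *public law* is the conditional law of $x$ given the transcript and the shared randomness. The protocol may abort or end in a *verdict*. A verdict consists of a public map $\varphi$ into the unit ball of $\mathbb R^{d+2}$ and a vector $w$ in that ball, which Bob need not send. It is *correct* if

$$\operatorname{sign}\langle x,y\rangle\cdot\langle\varphi(x),w\rangle\ge\gamma:=\varepsilon/(6000\sqrt d).$$

**Theorem 2 (Routing to a margin).** Let $\mu$ be supported on $n$ points of $\mathbb R^d\setminus\{0\}$. There is a protocol such that, for every $y$ orthogonal to none of these points, the expected cost is $\tilde O(d/R)$ and a correct verdict is reached with probability at least $1-2\varepsilon$. At each step, the public data and Alice's rule can be computed without $y$ in time $\operatorname{poly}(n)\exp(\tilde O(d/R))$.

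Running times are in the real RAM model, with elementary functions, eigendecomposition, and Gaussian sampling available. The proof has four parts, all given in Appendix C.

**Non-Gaussian directions have short descriptions.** Bob can cheaply name a part of his vector so that the rest has a nearly Gaussian score given Alice's sketch.

**Lemma 1 (Description and tilt stability).** Let $\nu$ be finitely supported in dimension at most $2d$, with $|x|^2\le D=O(d)$ and $\mathbb E\,xx^\top\preceq2I$. Let Bob hold a unit vector $z$. Speaking alone, at worst-case cost $\tilde O(d/r)$, he can make public a subspace $L$ and a vector $\bar z$ within $1/d$ of the projection of $z$ on $L$. Write $z'$ for the projection of $z$ on $L^\perp$, and $Z=\langle x,z'\rangle$. Except with negligible probability, the following hold.

(a) $\nu(Z^2\ge r(j+1))\le e^{-j}$ for every integer $j\ge0$.

(b) Let Alice send a sketch at time $\tau+t$, where $\tau$ is public and uniform in $[0,T]$. Let $\mathrm{var}_\theta$ be the variance of $Z$ under the posterior reweighted by $e^{\theta Z}$. Then
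$$\mathbb E\,|\mathrm{var}_\theta-\mathrm{var}_0|=O(R^{-1/2})\qquad\text{uniformly for }|\theta|\le1 .$$

*Proof idea.* Reweighting by $e^{\theta Z}$ shifts the sketch by $\theta z'$, so Bob can name a reweighted posterior from a public list. At a random time, its covariance is close in trace norm to an earlier posterior covariance. If the two differ along $z'$, then $z'$ has noticeable mass on a small public subspace, and Bob removes that component.

A variance that is constant under exponential reweighting characterizes the Gaussian, which is anticoncentrated. This settles scores of polynomial range.

**Proposition 1 (Bounded scores).** Let $A=\langle x,y\rangle$, in dimension at most $d+1$, satisfy $|A|\le d^5$ on the support of the public law. There is a protocol of cost $\tilde O(d/r)$ that gives a verdict, passes, or aborts, such that:

(a) given a verdict, with probability at least $1-\varepsilon$ it is correct for $A$ and $|A|\ge d^{-11}$;

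(b) the probability of aborting, or of passing while $|A|\ge1/2$, is negligible.

**Hidden scales lie in few subspaces.** An unbounded score may be enormous on a small set and cancel almost exactly elsewhere. The next lemma limits such cancellations without any reference to their magnitude.

**Lemma 2 (Few hidden subspaces).** Let $x_1,\dots,x_N$ satisfy $|x_i|^2\le2d$. Put
$$G(I)=\tfrac1N\sum_{i\in I}x_ix_i^\top,\qquad I(y)=\{i:|\langle x_i,y\rangle|\le1\},$$
and assume $G([N])\preceq2\,\mathrm{Id}$. Let $V_0$ be a subspace of dimension at most $m$, where $m\ge1$. Let $\mathcal C$ be a set of vectors such that

$$v^\top G\big(I(y)\cap I(y')\cap I(y'')\big)v\ge\tfrac12|v|^2\qquad(v\perp V_0;\ y,y',y''\in\mathcal C).\tag{3}$$

Let $V(y)$ be the span of the eigenvectors of $G(I(y))$ with eigenvalue below $1/2$. Then $\dim V(y)\le m$ for $y\in\mathcal C$. Moreover, $\mathcal C$ splits into $(N+1)^{O(m^2\log(md))}$ classes such that, within each class,
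$$\operatorname{dist}(y',V(y))\le1000\,m\sqrt d .$$

**Locating or describing the large scores.** The set of large scores may carry much of the variance in many directions, or in a direction that Lemma 1 fails to describe. In either case a cheap sketch locates it. Otherwise Lemma 2 applies.

**Proposition 2 (One stage).** For every public law there is a protocol that gives a verdict, passes, or aborts. If $p$ is its probability of a verdict, then its expected cost is at most $\tilde O(d/R)\,p$. The probability of an abort or an incorrect verdict is at most $\varepsilon p+O(d^{-5})$.

## 4 Learning and When a Link Cannot Save the Head

**Learning with a frozen encoder.** Fitting one column of a thresholded head to arbitrary labels is the problem of agnostically learning a halfspace. Our features can be built without knowing the halfspace, so regression on them solves this problem.

**Theorem 3 (Subexponential agnostic learning).** Fix $\varepsilon>0$ and an integer $m\ge1$. There is an algorithm that receives samples from an arbitrary distribution on $\mathbb R^d\times\{\pm1\}$, runs in time $\exp(O(d^{0.98}))$, and with probability $0.99$ returns a classifier of error at most $\mathrm{OPT}+\varepsilon$. Here $\mathrm{OPT}$ is the infimum of the errors of Boolean functions of $m$ halfspaces. The classifier can be evaluated within the same time bound.

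**A criterion that survives the link.** The spectrum of a target constrains every linked head, provided it is read at index $K$ rather than $d$.

**Corollary 1 (Usability).** With $K$ as in Theorem 1, every target $F$ and every head (1) satisfy
$$\|F-S\|_{L^2}\ge\Big(\sum_{k>K}\sigma_k(F)^2\Big)^{1/2}-\sqrt\varepsilon .$$
In addition, fix $a,\eta>0$ and let $F$ be an $N\times N$ sign matrix with $\sigma_1(F)\le N^{-a}$ under the uniform measures. If the sign of a real matrix of rank $d$ agrees with $F$ on a fraction $1/2+\eta$ of the entries, then $d=\Omega((\log N)^{1.02})$.

Both results are proved in Appendix D.

## 5 Conclusion

A monotone link can turn $d$ embedding dimensions into superpolynomially many interaction modes, but never into exponentially many. The same structure makes halfspaces agnostically learnable in subexponential time. The true growth rate lies between $\exp(\log^{2-o(1)}d)$ and $\exp(O(d^{0.98}))$ and remains open.

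## Appendix A: Positioning Against Prior Work

**Approximation.** Theorem 1 bounds the distribution-dependent dimension complexity of halfspaces under squared loss, in the sense of Kamath et al. (2020). The best general bound we know is the covering bound $\exp(O_\varepsilon(d))$ (Haussler, 1995). The features must depend on the distribution, since uniform approximation of majority functions needs exponential dimension (Klivans and Sherstov, 2010).

**Learning.** The regression step is due to Kalai et al. (2008), whose halfspace results assume a well-behaved marginal. Distribution-free subexponential algorithms are known for agnostic disjunctions (Kalai et al., 2008; Diakonikolas et al., 2025) and for noiseless functions of halfspaces (Alman et al., 2026). Polynomial time for agnostic halfspaces is excluded under average-case assumptions (Daniely, 2016).

**Rigidity.** For Walsh–Hadamard matrices, Cao et al. (2026) prove much stronger bounds when the score must equal the target on most entries. Wunderlich (2026) treats agreement in sign, with a bound that deteriorates with the dynamic range of the score. Bindua et al. (2026) allow arbitrary scores and use monochromatic rectangles, a method limited to logarithmic bounds. Corollary 1 is superlogarithmic, allows arbitrary scores, and applies to every flat matrix.

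**Techniques.** Settling a halfspace in stages after renormalization goes back to Blum et al. (1998), and we use the Forster version of Diakonikolas et al. (2021). Gaussian observation at a random time comes from Eldan (2020) and El Alaoui and Montanari (2022). Jiang et al. (2019) use localization to study Gaussian approximation of inner products of log-concave vectors. The greedy removal in Lemma 1 is an energy argument in the style of Frieze and Kannan (1999). Lemma 2 was motivated by Lovett's problem on sparse low-rank matrices, as discussed by Hunter et al. (2024).

## Appendix B: Proofs for Section 2

This appendix assumes Theorem 2.

**Proposition 3 (Features from routing).** Let $\mu$ be supported on $n$ points of $\mathbb R^d$. In time $\operatorname{poly}(n)\exp(O(d^{0.98}))$ one can construct a random function space $\mathcal F$ of dimension $\exp(O(d^{0.98}))$ with the following property. For each $\pm1$-valued affine halfspace $\chi$ there is a random $p_\chi\in\mathcal F$ with $|p_\chi|\le1$ and $\mathbb E\|p_\chi-\chi\|_{L^2(\mu)}^2\le\varepsilon$.

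*Proof.* Append a constant coordinate and perturb the threshold, so that $\chi=\operatorname{sign}\langle\cdot,y\rangle$ with no zero scores. Pad with zero coordinates if $d$ is small. Run the protocol of Theorem 2, and abort before the cost exceeds $k$, where $k=\tilde O(d/R)$ is $1/\varepsilon$ times the bound on expected cost. This adds at most $\varepsilon$ to the failure probability.

Next we replace each sketch by a finite message, using rejection sampling (compare Harsha et al., 2010). Relative to $N(0,sI)$, the sketch has density $\ell_x(h)=e^{\langle h,x\rangle-s|x|^2/2}$. The mean of $\ell_x$ under the law of the sketch is at most $e^{sD}$. Hence $\ell_x$ exceeds $\Lambda=d^{10}e^{sD}$ with probability at most $d^{-10}$.

Draw $\lceil d\Lambda\rceil$ public samples from $N(0,sI)$. Using public coins, Alice accepts each with probability $\min(1,\ell_x/\Lambda)$ and names the first one accepted, aborting if there is none. The result is within $O(d^{-10})$ of the true sketch in total variation, and its cost is larger by at most a constant factor. The players continue as if it were the true sketch. There are $O(d)$ messages, so the total effect is negligible.

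Fix the shared randomness and build the tree of all transcripts, allowing every possible message from Bob. By Kraft's inequality it has $e^{O(k)}$ leaves. Each leaf determines the set of points $x$ consistent with Alice's messages. For a fixed $y$, the sets belonging to the leaves consistent with Bob's strategy partition the support.

Jackson's theorem, applied to $s/\gamma$ clipped to $[-1,1]$, gives a polynomial $q$ of degree $O(\sqrt d)$ with $|q|\le1$ on $[-1,1]$ and $|q(s)-\operatorname{sign}s|\le\varepsilon$ for $\gamma\le|s|\le1$. Let $\mathcal F$ be spanned by the indicators of the verdict leaves, multiplied by all monomials of at most this degree in the corresponding $\varphi(x)$. Its dimension is $\exp(\tilde O(d^{44/45}))$, and $44/45<0.98$.

Let $p_\chi$ equal $q(\langle\varphi(x),w\rangle)$ on the verdict leaves reached by $y$, and zero elsewhere. Its expected squared error is $O(\varepsilon)$ with an absolute constant. Rescaling $\varepsilon$ finishes the proof. ∎

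**Proof of Theorem 1.** Open and closed affine halfspaces have VC dimension $d+1$. Their compositions with $f$ therefore have a $\sqrt\varepsilon/2$-net in $L^2(\mu_U)$ consisting of $\exp(O(d))$ halfspaces (Haussler, 1995).

The net generates a finite partition of $\mathcal U$. Choose one point from each part of positive measure and give it the mass of that part. Functions on these points lift isometrically to step functions on $\mathcal U$.

Apply Proposition 3 with error $\varepsilon/8$. Each net element is within $\sqrt\varepsilon/2$ of the random space with probability at least $1/2$. With positive probability, the sum $\mathcal F$ of $O(d)$ independent spaces has this property for the whole net. Every halfspace is then within $\sqrt\varepsilon$ of $\mathcal F$.

For a link we have $\psi(a)=\frac12\int_{-1}^1(2\cdot\mathbf 1[\psi(a)>s]-1)\,ds$, and each integrand is a threshold or a constant. Convexity of distance gives the first claim. Projecting $S(\cdot,v)$ on $\mathcal F$ for each $v$ gives a kernel of rank at most $K$ with squared error at most $\varepsilon$, which proves the second. ∎

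## Appendix C: Proofs for Section 3

For matrices, $\|\cdot\|_1$ is the trace norm.

### C.1 Proof of Lemma 1 (Description and tilt stability)

Let $h_s=sx+B_s$, where $B$ is a standard Brownian motion. Given the path up to time $s$, the posterior of $x$ is proportional to $e^{\langle h_s,x\rangle-s|x|^2/2}\nu$. Write $C(s,h)$ for its covariance when $h_s=h$. Reweighting by $e^{\theta Z}$ replaces $h$ by $h+\theta z'$.

We use the standard filtering equation: posterior expectations are martingales satisfying
$$d\,\mathbb E_s[\phi]=\langle\operatorname{Cov}_s(\phi,x),dW_s\rangle\tag{4}$$
for a Brownian motion $W$ (Eldan, 2020; El Alaoui and Montanari, 2022). Since the support is finite, all quantities below are integrable.

Put $k=d/r$ and $b=2/t$. Define the random matrix
$$\Delta=C(\tau+t,h_{\tau+t})-C(\tau,h_\tau).$$
For $\lambda>0$, let $\Pi_\lambda$ project on its eigenvectors with eigenvalue at least $\lambda$ in absolute value.

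**(1) The procedure.** Start with $L=0$. At each step draw fresh public lists: $\lceil de^j\rceil$ samples of $x$ for each integer $0\le j\le D/r$, and $\lceil de^b\rceil$ samples of $\Delta$. Bob makes the first available move of the following two kinds, and stops when there is none.

- Some $x$ in list $j$ has $\langle x,z'\rangle^2\ge r(j+1)$. He names it and adds it to $L$. The cost is $O(j+\log d)$, and $|z'|^2$ falls by at least $r(j+1)/D$.
- Some listed $\Delta$ and some $\lambda$ satisfy
$$|\Pi_\lambda z'|^2\ge(\operatorname{rank}\Pi_\lambda+b)/k.\tag{5}$$
He names $\Pi_\lambda$, sends the direction of $\Pi_\lambda z'$ with coordinates rounded to precision $1/d$ in a public orthonormal basis of its range, and adds the rounded vector to $L$. The cost is $O((\operatorname{rank}\Pi_\lambda+b)\log d)$, and $|z'|^2$ falls by at least half the right side of (5).

Initially $|z'|^2=1$, so there are $O(k)$ moves, of total cost $\tilde O(k)$. Sending $\bar z\in L$ costs another $\tilde O(k)$.

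Suppose that at some step (a) fails, or a random $\Delta$ satisfies (5) for some $\lambda$ with probability above $e^{-b}$. The fresh lists then offer a move except with probability $e^{-d}$. So, except with negligible probability, the final $z'$ satisfies (a) and
$$\Pr[\text{(5) holds for some }\lambda]\le e^{-b}.\tag{6}$$

Fix such a $z'$ and $|\theta|\le1$. By (a), $\mathbb E\,e^{Z^2/(2r)}=O(1)$, and hence
$$\mathbb E[(1+Z^2)e^{\theta Z}]\le e^{O(r)}.\tag{7}$$

**(2) The shifted matrix.** Let
$$\Delta_\theta=C(\tau+t,h_{\tau+t}+\theta z')-C(\tau,h_\tau).$$
Shifting a Gaussian increment of variance $t$ by $\theta z'$ gives a likelihood ratio with second moment at most $e^{1/t}$. By (6) and Cauchy–Schwarz, $\Delta_\theta$ satisfies (5) for some $\lambda$ with probability at most $e^{-1/(2t)}$. On that event we use $|z'^\top\Delta_\theta z'|\le D$. Otherwise, for every $\Lambda>0$,
$$|z'^\top\Delta_\theta z'|\le\int_0^\infty|\Pi_\lambda z'|^2d\lambda\le\frac{\|\Delta_\theta\|_1+b\Lambda}{k}+\frac{|\Delta_\theta z'|^2}{\Lambda}.$$
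For $\lambda>\Lambda$ we used $|\Pi_\lambda z'|\le|\Delta_\theta z'|/\lambda$. Optimizing $\Lambda$ and taking expectations gives
$$e_\theta:=\mathbb E|z'^\top\Delta_\theta z'|\le\frac{\mathbb E\|\Delta_\theta\|_1}{k}+2\sqrt{\frac bk}\;\mathbb E|\Delta_\theta z'|+De^{-1/(2t)}.\tag{8}$$

We will use the following fact twice. If a monotone function has a range of length $\ell$, its expected change over $[\tau,\tau+t]$, or over $[\tau+t,\tau+2t]$, is at most $\ell t/T$.

**(3) Time changes the covariance little.** Consider the unit vector
$$\tilde x=\big(x,\sqrt D,\sqrt{D-|x|^2}\big)/\sqrt{2D}$$
and the matrix martingale $\rho_s=\mathbb E_s[\tilde x\tilde x^\top]$. The entropy $-\operatorname{tr}\rho_s\log\rho_s$ lies in $[0,O(\log d)]$. Its expected decrease from $s$ to $s+t$ equals the expected quantum relative entropy of $\rho_{s+t}$ with respect to $\rho_s$. By the quantum Pinsker inequality, this is at least $\frac12\mathbb E\|\rho_{s+t}-\rho_s\|_1^2$.

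The second moment and the mean of $x$ are rescaled blocks of $\rho_s$. It follows that $\|\Delta\|_1\le6D\|\rho_{\tau+t}-\rho_\tau\|_1$, and so
$$\mathbb E\|\Delta\|_1=O\big(d\sqrt{t\log d/T}\big).\tag{9}$$

**(4) Reweighting changes the covariance little.** Let $M_s=\mathbb E_s[e^{\theta Z}]$. The function $\mathbb E\log M_s$ is nonincreasing. It is at most $O(r)$ by (7), and at least $\theta\,\mathbb EZ\ge-\sqrt2$ by Jensen's inequality.

Given $h_s$, let $P$ and $P^\theta$ be the laws of $\omega=x+G/\sqrt t$ under the posterior and under the reweighted posterior. Identify $\omega$ with $(h_{s+t}-h_s)/t$. Bayes' rule gives $dP^\theta/dP=M_{s+t}/M_s$, so
$$\mathbb E\,\mathrm{KL}(P\|P^\theta)=\mathbb E\log M_s-\mathbb E\log M_{s+t}.$$
At $s=\tau+t$, Pinsker's inequality yields $\mathbb E\,\mathrm{TV}(P,P^\theta)=O(\sqrt{rt/T})$.

For symmetric $\Gamma$ of operator norm at most one, $\omega^\top\Gamma\omega-\operatorname{tr}\Gamma/t$ estimates $x^\top\Gamma x$ with mean absolute error $O(\sqrt d/t)$. Clipping the estimate to $[-D,D]$ does not increase this error. The second moments of the two posteriors therefore differ in trace norm by $O(d\cdot\mathrm{TV}+\sqrt d/t)$.

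The same argument with linear statistics shows that their means differ by $O(\sqrt d\cdot\mathrm{TV}+1/\sqrt t)$. Both means have norm at most $\sqrt D$. Thus the covariances also differ by $O(d\cdot\mathrm{TV}+\sqrt d/t)$. Together with (9),
$$\mathbb E\|\Delta_\theta\|_1=O\big(d\sqrt{rt/T}+\sqrt d/t\big).\tag{10}$$

**(5) Large eigenvalues contribute little.** Put $C_s^\theta=C(s,h_s+\theta z')$ and $N_s=\mathbb E_s[Ze^{\theta Z}]$. Define
$$Y_s=\mathbb E_s[(1+Z^2)e^{\theta Z}]-N_s^2/M_s=M_s\,(1+z'^\top C_s^\theta z').$$
By (4) and Itô's formula, the drift of $N_s^2/M_s$ is
$$M_s^{-1}\big|\mathbb E_s[(Z-N_s/M_s)e^{\theta Z}x]\big|^2=M_s|C_s^\theta z'|^2 .$$
Hence $\log Y_s$ has drift at most $-|C_s^\theta z'|^2/(1+z'^\top C_s^\theta z')$. Since $\log Y_0=O(r)$ and $\mathbb E\log Y_s\ge-\sqrt2$,
$$\int_0^\infty\mathbb E\,\frac{|C_s^\theta z'|^2}{1+z'^\top C_s^\theta z'}\,ds=O(r).$$

Apply this at time $\tau+t$, and with $\theta=0$ at time $\tau$. The expected denominators are at most $3+e_\theta$ and $3$, respectively. Cauchy–Schwarz gives
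$$\mathbb E|\Delta_\theta z'|=O\big(\sqrt{(3+e_\theta)\,r/T}\big).\tag{11}$$

**(6) Conclusion.** Substituting (2), (10), and (11) in (8) gives
$$e_\theta\le O(R^{-1/2})+O(R^{-7})\sqrt{3+e_\theta}.$$
So $e_\theta=O(R^{-1/2})$. Finally, $\mathrm{var}_\theta-\mathrm{var}_0=z'^\top(\Delta_\theta-\Delta_0)z'$, which proves (b). ∎

### C.2 Proof of Proposition 1 (Bounded scores)

We first record a consequence of the continuity theorem for moment generating functions. There is $\kappa=\kappa(\varepsilon)>0$ such that a bounded random variable with
$$\tfrac1{100}\le\mathrm{var}_0\le200,\qquad\int_{-1}^1|\mathrm{var}_\theta-\mathrm{var}_0|\,d\theta\le\kappa\tag{12}$$
is within $\varepsilon/8$ in Kolmogorov distance of the Gaussian with the same mean and variance. Indeed, $\mathrm{var}_\theta$ is the second derivative of the log moment generating function. Along any centered sequence with $\kappa\to0$ and convergent variances, the moment generating functions therefore converge on $[-1,1]$ to that of a nondegenerate Gaussian.

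Set $\delta=\varepsilon/100$, $\eta^2=\varepsilon\delta^2/400$, and $D=200d$. The protocol proceeds in rounds. Let $a$ and $\sigma$ be the mean and standard deviation of $A$ under the current public law.

If $\sigma\le d^{-10}$, Bob stops. He gives the constant verdict $\operatorname{sign}a$ when $|a|\ge1/4$, and passes otherwise. By Chebyshev's inequality, these outcomes meet requirements (a) and (b).

Otherwise, center and whiten $x$ on the range of its covariance. This gives a public vector $\xi(x)$ with $A=a+\sigma\langle\xi,z\rangle$ and $|z|=1$. The event $|\xi|^2\le D$ has probability at least $0.99$. Bob applies Lemma 1 to $z$ and the law of $\xi$ conditioned on this event, and aborts if its conclusions fail. Put $z_0=z-z'$, and let $\sigma_+$ be the standard deviation of $A$ after the round. Bob announces which of two cases holds.

**Case $|z_0|\ge\eta$.** Alice sends $\langle\xi,\bar z\rangle$ to precision $1/d$. She aborts in the negligible event that its magnitude exceeds $d^{10}$. Then
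$$\mathbb E[\sigma_+;\text{ no abort}]\le\sigma\big(\sqrt{1-\eta^2}+2/d\big).$$

**Case $|z_0|<\eta$.** Alice says whether $|\xi|^2\le D$, and if so sends the sketch of Lemma 1. After a sketch, Bob gives a verdict when the new public law assigns mass at most $\varepsilon$ to $\{|A|<\delta\sigma\}$. The verdict is
$$\varphi=\frac{(\xi/\sqrt D,\,1)}{\sqrt2},\qquad w=\frac{(\sqrt D\,z,\ a')}{3\sqrt D},$$
where $a'$ is $a/\sigma$ clipped to $[-2\sqrt D,2\sqrt D]$. We set $\varphi=0$ where $|\xi|^2>D$. Whenever $|A|\ge\delta\sigma$, the verdict has margin at least $\delta/(3\sqrt{2D})=\gamma$, and $|A|\ge d^{-11}$.

Each of the following four events has probability at most $1/100$:

- $|\xi|^2>D$;
- $\mathrm{var}_0>200$;
- the integral in (12) exceeds $\kappa$;
- the posterior variance of $\langle\xi,z_0\rangle$ exceeds $\varepsilon\delta^2/2$.

All four bounds are Markov's inequality, the third combined with Lemma 1(b). Since $\mathbb E\sigma_+^2\le\sigma^2$, these events contribute at most $\sigma/5$ to $\mathbb E\sigma_+$.

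Suppose none occurs. If $\mathrm{var}_0\ge1/100$, then (12) shows that $\langle\xi,z'\rangle$ puts mass at most $16\delta+\varepsilon/4$ on any interval of length $4\delta$. Also, $\langle\xi,z_0\rangle$ is within $\delta$ of its posterior mean except with probability $\varepsilon/2$. So Bob gives a verdict. If $\mathrm{var}_0<1/100$, then $\sigma_+\le\sigma/5$. In this case, therefore, $\mathbb E[\sigma_+;\text{ no verdict}]\le\sigma/2$.

In both cases $\mathbb E[\sigma;\text{ still running}]$ falls by a constant factor in each round. After $O(\log d)$ rounds it is below $d^{-20}$. The protocol then stops in the next round except with probability $d^{-10}$, in which case it aborts. Each round costs $\tilde O(d/r+Td)=\tilde O(d/r)$. ∎

### C.3 Proof of Lemma 2 (Few hidden subspaces)

By (3), $V(y)\cap V_0^\perp=0$, so $\dim V(y)\le m$. Put $P=500m\sqrt d$. For each $y\in\mathcal C$ we will find a set $Q(y)\subset I(y)$ of size $O(m^2\log P)$ such that
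$$y'\in\mathcal C,\quad Q(y)\subset I(y')\quad\Longrightarrow\quad y'^\top G(I(y))\,y'\le P^2.\tag{13}$$
The conclusion of (13) gives $\operatorname{dist}(y',V(y))\le\sqrt2P$. Grouping the vectors by the set $Q$ then proves the lemma.

**(1) An $m$-dimensional projection controls sparse functions.** Fix $y$. Let $\mathcal H$ be the space of functions $i\mapsto\langle x_i,v\rangle$ on $I(y)$, with norm $\|\phi\|^2=\frac1N\sum_{i\in I(y)}\phi(i)^2$. Let $\mathcal H_1$ be the subspace given by $v\perp V_0$. Let $\Pi$ project on its orthogonal complement $\mathcal H_0$ in $\mathcal H$, so that $\dim\mathcal H_0\le m$.

Let $I'=I(y)\cap I(y')\cap I(y'')$ with $y',y''\in\mathcal C$. By (3), every $\phi\in\mathcal H_1$ satisfies
$$\|\phi\|\le2\|\phi\mathbf 1_{I'}\|,\qquad\|\phi\|_\infty\le2\sqrt d\,\|\phi\|.\tag{14}$$
Hence any $\phi\in\mathcal H$ with $|\phi|\le a$ on $I'$ satisfies
$$\|\phi-\Pi\phi\|\le2(a+\|\Pi\phi\|).\tag{15}$$

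**(2) A small net for the violators.** Consider the $y'\in\mathcal C$ whose function has norm above $P$. Let $\mathcal B$ be the set of these functions, normalized to norm one. Each is bounded by $1/P$ on its own set $I(y)\cap I(y')$. So (15) gives $\|\Pi\phi\|\ge1/4$ for all $\phi\in\mathcal B$.

Define
$$\ell(i)=1+\sup\{|\phi(i)|:\phi\in\mathcal H_0,\ \|\phi\|\le1\}.$$
Expanding in an orthonormal basis of $\mathcal H_0$ shows that $\|\ell\|^2\le4m$.

Choose $\mathcal B_0\subset\mathcal B$ of size at most $(3P)^m$ whose projections form a $1/P$-net of $\Pi\mathcal B$. If $\phi,\phi'\in\mathcal B$ have projections within $1/P$, then (15) bounds the $\mathcal H_1$ component of $\phi-\phi'$ by $6/P$. By (14),
$$|\phi(i)-\phi'(i)|\le12\sqrt d\,\ell(i)/P\qquad\text{for all }i\in I(y).\tag{16}$$

**(3) A small set detects every violator.** For $\phi\in\mathcal B_0$, let $J_\phi=\{i:|\phi(i)|\ge\ell(i)/(32m)\}$. We have
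$$\|\Pi\phi\|^2=\langle\phi,\Pi\phi\rangle\le\|\Pi\phi\|\,\langle|\phi|,\ell\rangle,$$
so $\langle|\phi|,\ell\rangle\ge1/4$. Indices outside $J_\phi$ contribute at most $1/8$ to this inner product. By Cauchy–Schwarz, $\|\ell\mathbf 1_{J_\phi}\|\ge1/8$.

An index drawn with probability proportional to $\ell^2$ thus lies in $J_\phi$ with probability at least $1/(256m)$. By a union bound, some set $Q(y)$ of $O(m^2\log P)$ indices meets every $J_\phi$.

Let $y'$ violate the conclusion of (13), and let $\phi'$ be its normalized function. Take the corresponding $\phi\in\mathcal B_0$ and an index $i\in Q(y)\cap J_\phi$. By (16),
$$|\phi'(i)|\ge\ell(i)\Big(\frac1{32m}-\frac{12\sqrt d}P\Big)>\frac1P .$$
Thus $|\langle x_i,y'\rangle|>1$, so $Q(y)\not\subset I(y')$. This proves (13). ∎

### C.4 Proof of Proposition 2 (One stage)

Bob aborts whenever a high-probability property of the shared randomness used below fails.

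**(1) Fixing the gauge.** We use the Forster decomposition (Forster, 2002; Diakonikolas et al., 2021; 2023). Every finite multiset in $\mathbb R^d\setminus\{0\}$ has a nonzero subspace $V$ containing at least a fraction $\dim V/d$ of the points, with the following property. After an invertible linear map of $V$ and normalization to unit length, the points in $V$ have second moment between $0.9I/\dim V$ and $1.1I/\dim V$. The subspace and map can be computed in strongly polynomial time.

Approximate the public law by a multiset to total variation $d^{-4}$, apply this result, and repeat on the remaining points. After $d^2$ repetitions the remaining mass is negligible. Alice names her piece at cost $O(\log d)$, or aborts if she has none.

Whiten the piece and apply the dual maps to $y$. All signs are preserved, and the public law $\nu$ now satisfies
$$\mathbb E\,xx^\top=I,\qquad|x|^2\le2d .$$
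Bob rescales $y$ so that
$$\nu(|\langle x,y\rangle|>1)\le1/R\le\nu(|\langle x,y\rangle|\ge1).\tag{17}$$

**(2) Nets for unbounded vectors.** Write $[a]_P$ for $a$ clipped to $[-P,P]$. Draw a public sample of size $\operatorname{poly}(d)$. By the VC theorem, except with negligible probability, any two halfspaces that agree on it differ on mass at most $d^{-50}$.

For a subspace $V$, classify the vectors $v\in V$ by the answers to $\langle x,v\rangle>c$, where $x$ is a sample point and $c\in d^{-20}\mathbb Z\cap[-d^4,d^4]$. Let $\mathcal N(V)$ contain one vector from each class. Enumerating the faces of this hyperplane arrangement produces $\mathcal N(V)$ in time $d^{O(1+\dim V)}$, which also bounds its size.

Let $\bar v$ represent $v$, and let $|y'|\le d^3$. The score
$$A=[\langle x,\bar v\rangle]_{d^4}+\langle x,y'\rangle\tag{18}$$
satisfies $\big|[A]_1-[\langle x,v+y'\rangle]_1\big|\le d^{-20}$ outside a set of negligible mass. Once $\bar v$ is public, $A$ is a bounded score in dimension at most $d+1$, so Proposition 1 applies to it.

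**(3) A description of cost $\tilde O(d/R)$.** Draw $N_0=\lceil d\log^2d\rceil$ public samples. By the matrix Chernoff bound, their second moment satisfies $\hat\Sigma\succeq I/2$. By (17) and the scalar Chernoff bound, $J=\{i:|\langle x_i,y\rangle|>1\}$ has size at most $2N_0/R$. Both statements fail with negligible probability.

Split the identity
$$y=\hat\Sigma^{-1}\frac1{N_0}\sum_i\langle x_i,y\rangle x_i$$
into the terms in $J$ and the rest. This gives $y=v+y'$, where $v\in V_J:=\hat\Sigma^{-1}\operatorname{span}\{x_i:i\in J\}$ and $|y'|\le\sqrt2$.

Let $\mathcal Y$ be the union of $\mathcal N(V_J)$ over all $J$ of size at most $2N_0/R$. This is a public list of size $\exp(\tilde O(d/R))$. Let $\bar y\in\mathcal Y$ represent $v$. To *resolve* means that Bob names $\bar y$ and the players run Proposition 1 on (18) with $\bar v=\bar y$. Resolving costs $\tilde O(d/R)$.

Put
$$H=\{x:|\langle x,\bar y\rangle|>d\},\qquad\Sigma_H=\mathbb E[xx^\top\mathbf 1_H].$$
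On $H$ we have $|A|\ge1$, so resolving gives these points a verdict, up to negligible probability. Let $\Pi$ project on the eigenvectors of $\Sigma_H$ with eigenvalue at least $\alpha=1/20$. Bob announces which of the three cases below holds.

**(4) Case A: $\operatorname{rank}\Pi\ge q:=\lceil R^2\rceil$.** Let $\Pi'$ project on $q$ of these eigenvectors, and put $\ell(x)=|\Pi'x|^2$. Then $\mathbb E\ell=q$ and $\mathbb E[\ell\mathbf 1_H]\ge\alpha q$. By dyadic decomposition, some power of two $\lambda\in[\alpha q/4,2d]$ satisfies
$$\nu(H\cap\{\ell\ge\lambda\})=\Omega\big(q/(\lambda\log d)\big).$$

Bob names $\lambda$, and Alice sends a sketch $h$ at time $s=\sqrt q\log^4d/\lambda$. Bob computes $\hat\ell=|\Pi'h/s|^2-q/s$. By Gaussian and chi-square tail bounds, except with negligible probability,
$$|\hat\ell-\ell|\le2\sqrt{\ell/s}\,\log d+\sqrt q\log^2d/s\le(\ell+\lambda)/4 .$$
He resolves if $\hat\ell\ge\lambda/2$, and passes otherwise. Thus he resolves whenever $\ell\ge\lambda$, and only when $\ell\ge\lambda/5$. The latter event has probability at most $5q/\lambda$.

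The expected cost is $\tilde O(\sqrt q\,d/\lambda+(q/\lambda)\,d/R)$, and $p=\Omega(q/(\lambda\log d))$. Their ratio is $\tilde O(d/R)$.

**(5) The search when $\operatorname{rank}\Pi<q$.** Bob runs the following loop privately, using shared lists for the successive calls to Lemma 1. Start with $V_0=0$.

While some unit vector $v\perp V_0$ has $|\Pi v|^2>\alpha$, choose one by a fixed rule and apply Lemma 1 to $z=\Pi v/|\Pi v|$. If $|z'|>\sqrt\alpha/4$, stop in Case B. Otherwise add $\bar z$ to $V_0$. If no such $v$ remains, stop in Case C.

When $\bar z$ is added, $|z-\bar z|\le\sqrt\alpha/3$ and $\operatorname{dist}(z,V_0)\ge\langle z,v\rangle>\sqrt\alpha$. The new unit direction $e\perp V_0$ therefore has $|\langle e,z\rangle|\ge\sqrt\alpha/3$, and so $|\Pi e|^2\ge\alpha/9$. These directions are orthonormal, so there are at most $180q$ additions.

**(6) Case B.** Since $z$ lies in the range of $\Pi$, we have $|\Pi z'|\ge\langle z',z\rangle=|z'|^2$. Thus $Z=\langle x,z'\rangle$ satisfies $\mathbb E[Z^2\mathbf 1_H]=\Omega(1)$. By Lemma 1(a) and dyadic decomposition, there is $\lambda$ with $\Omega(1)\le\lambda\le r\log^2d$ and
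$$\nu(H\cap\{Z^2\ge\lambda\})=\Omega\big(1/(\lambda\log d)\big).$$

Alice sends the sketch of Lemma 1, at cost $O(Td)$. Bob resolves if the posterior probability of $\{Z^2\ge\lambda\}$ exceeds $d^{-10}$, and passes otherwise. Hence $p=\Omega(1/(\lambda\log d))$.

We claim that he resolves with probability $O(\theta^2)$, where $\theta=\log^2d/\sqrt\lambda$. This is trivial if $\theta>1$. Otherwise let $a$ be the posterior mean of $Z$, and put $\beta=\theta^{-1}\int_{-\theta}^\theta\mathrm{var}_s\,ds$. Then $\mathbb E a^2\le1$, and $\mathbb E\beta=O(1)$ by Lemma 1(b). Outside an event of probability $O(\theta^2)$, both $\theta|a|$ and $\theta^2\beta$ are at most one.

When these two bounds hold, Taylor's formula bounds the posterior expectations of $e^{\pm\theta Z}$ by $e^2$. The posterior probability of $\{Z^2\ge\lambda\}$ is then at most $2e^{2-\log^2d}<d^{-10}$, which proves the claim.

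The ratio of expected cost to $p$ is $\tilde O(\lambda Td+d/R)=\tilde O(d/R)$.

**(7) Case C.** Now $v^\top\Sigma_Hv\le2\alpha=1/10$ for every unit vector $v\perp V_0$.

Given the shared lists, the loop depends only on $\bar y$. Both players can therefore run it on every element of $\mathcal Y$ and find the sublist $\mathcal Y_C$ that ends in Case C. Each resulting $V_0$ is determined by $O(q)$ transcripts from Lemma 1. Hence at most $\exp(\tilde O(qd/r))$ different spaces $V_0$ occur.

Draw $N=d^{10}$ fresh public samples. By Hoeffding's inequality and a union bound, the empirical versions of $\mathbb E\,xx^\top$ and of $\Sigma_H$, for all elements of $\mathcal Y$, are accurate to $1/100$ in operator norm. The vectors $\bar y/d$ with $\bar y\in\mathcal Y_C$ that share a given $V_0$ then satisfy (3), with $m=180q$.

By Lemma 2, $\mathcal Y_C$ splits into
$$\exp\big(\tilde O(qd/r+q^2)\big)=\exp\big(\tilde O(d/R^2)\big)$$
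classes. For $\bar y_1,\bar y_2$ in the same class, $\operatorname{dist}(\bar y_2,V(\bar y_1/d))\le d^2$.

Scan $\mathcal Y_C$ in a fixed order. Keep an element unless it is within $d^2$ of $V(\bar y_1/d)$ for some element $\bar y_1$ already kept. At most one element of each class is kept, and the scan does not require knowing the classes.

Bob names a kept element whose subspace $V$ is within $d^2$ of $\bar y$. He writes $\bar y=v_1+y''$ with $v_1\in V$ and $|y''|\le d^2$, and names the representative of $v_1$ in $\mathcal N(V)$. The players run Proposition 1 on (18), with this representative and with bounded part $y'+y''$.

The cost is $\tilde O(d/R^2)$. By (17), $p\ge1/R-O(d^{-5})$. The ratio is again $\tilde O(d/R)$.

**(8) Correctness.** In every case $p\ge R^2/\tilde O(d)$, so the initial $O(\log d)$ bits do not affect the ratio.

Outside a set of negligible $\nu$-mass, the score given to Proposition 1 satisfies $\big|[A]_1-[\langle x,y\rangle]_1\big|\le2d^{-20}$. There, a verdict that is correct for $A$ with $|A|\ge d^{-11}$ is also correct for $\langle x,y\rangle$. Proposition 1 now gives the stated error bound. ∎

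### C.5 Proof of Theorem 2 (Routing to a margin)

Run Proposition 2, and after each pass run it again on the new public law. The verdict probabilities of the successive stages sum to at most one. The total expected cost is therefore $\tilde O(d/R)$.

Each stage costs at least $\log2$, so the expected number of stages is $O(d)$. The probability of an abort or an incorrect verdict is at most $\varepsilon+O(d^{-4})\le2\varepsilon$.

The public computations are Forster decompositions, posterior updates, the lists of Lemma 1, the nets $\mathcal N(V)$, and the loop and scan over $\mathcal Y$. Each takes time $\operatorname{poly}(n)\exp(\tilde O(d/R))$, and none uses $y$. A transcript on which a prescribed step is undefined is treated as an abort. ∎

## Appendix D: Proofs for Section 4

**Proof of Theorem 3.** We first predict the labels of $n$ unlabeled points from $n$ labeled ones. Apply Proposition 3, with error $\varepsilon_1=(\varepsilon/(10m))^2$, to the uniform measure on all $2n$ points, presented in sorted order. Let $\mathcal F'$ be spanned by the products of at most $m$ elements of $\mathcal F$. Its dimension is at most some $K'=\exp(O(d^{0.98}))$ that does not depend on $n$.

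Fix a Boolean function $\chi$ of $m$ halfspaces. Substitute the approximants of Proposition 3 into its multilinear extension, which is bounded by one and 1-Lipschitz in each variable on $[-1,1]^m$. This gives $p^*\in\mathcal F'$ with $|p^*|\le1$ and $\mathbb E\|p^*-\chi\|_{L^1}\le m\sqrt{\varepsilon_1}=\varepsilon/10$.

Minimize the mean absolute error on the labeled points over the $L^2$ unit ball of $\mathcal F'$, to accuracy $\varepsilon/10$. Subgradient descent does this in time $\operatorname{poly}(n,K')$. Then choose the threshold with the fewest training errors. A uniformly random threshold in $[-1,1]$ has expected error at most half the mean absolute error (Kalai et al., 2008). The expected training error is therefore at most $\operatorname{err}(\chi)+\varepsilon/10$.

Condition on the multiset of all $2n$ examples and on $\mathcal F'$. The division into labeled and unlabeled halves is then uniformly random. By Sauer's lemma, thresholds of $\mathcal F'$ realize at most $(2n+1)^{K'+1}$ labelings. Hoeffding's inequality for sampling without replacement bounds the expected maximal gap between the errors on the two halves by $O(\sqrt{K'\log n/n})$. This is at most $\varepsilon/10$ for some $n=\exp(O(d^{0.98}))$.

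The classifier stores the labeled points, $n-1$ unlabeled points, and a random seed. It classifies a new point by running the procedure with that point as the last unlabeled one. The procedure is symmetric in the unlabeled points, so the expected error is at most $\mathrm{OPT}+\varepsilon/5$.

By Markov's inequality, the error is at most $\mathrm{OPT}+\varepsilon/2$ with probability $\Omega(\varepsilon)$. Building $O(1/\varepsilon)$ independent classifiers and choosing the best on a validation sample proves the theorem. ∎

**Proof of Corollary 1.** Let $S_K$ be the truncation of $S$ to its leading $\lfloor K\rfloor$ modes. Theorem 1 gives $\|S-S_K\|\le\sqrt\varepsilon$. The first claim follows from the triangle inequality and the Eckart–Young theorem.

For the second claim, take $\varepsilon=\eta^2$ and let $S$ be the sign of the rank-$d$ matrix, with zero entries assigned $+1$. Since $\|S_K\|\le1$,
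$$2\eta\le\langle F,S\rangle\le\langle F,S_K\rangle+\eta\le\sqrt K\,N^{-a}+\eta .$$
Hence $d^{0.98}=\Omega(\log N)$, and $1/0.98>1.02$. ∎
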